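# A short proof of asymptotic normality for the varying-coefficient expectile estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the asymptotic normality theorem of Xie, Zhou and Wan for the local linear estimator of a varying-coefficient expectile model with α-mixing data. The derivative of the asymmetric squared loss has secant slopes between two positive constants, so the bias and the random error each solve an exact linear system. The normal limit then follows from a telescoping identity and the covariance bound already needed for the variance. No convexity lemma, blocking or truncation is used. We assume continuity and nondegeneracy at the point of estimation, together with local moment bounds. These conditions are missing from the working-paper statement of the theorem, and we show by example that the statement is false without a further hypothesis. Under them, we obtain the full conclusion for every bandwidth with $h\to0$ and $Th\to\infty$, with a nonrandom remainder in the bias.

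**Key words:** asymmetric least squares, central limit theorem, expectile, local linear smoothing, varying-coefficient model, α-mixing

## 1 Introduction

Expectiles serve as risk measures because they respond to the size of a loss as well as to its probability. Newey and Powell (1987) developed their estimation by asymmetric least squares (ALS), Yao and Tong (1996) gave a nonparametric version, and Kuan et al. (2009) applied them to Value at Risk. Xie, Zhou and Wan (2013), hereafter XZW, took the conditional expectile to be linear in a set of risk factors, with coefficients that depend on one further variable. Their main result, Theorem 2, gives the bias and normal limit of the local linear ALS estimator under α-mixing.

The proof in XZW has three parts. The criterion is approximated by a quadratic function, following Fan et al. (1994). The score is shown to be asymptotically normal by the method of large and small blocks, which Cai et al. (2000) used for mean regression. The convexity lemma of Pollard (1991) then transfers the limit to the minimizer. The first two parts are deferred to a supplement.

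Existing tools can shorten this route. Hjort and Pollard (1993) package the passage from criteria to minimizers, although their result rests on two convexity lemmas and still requires the quadratic approximation. Lindeberg's method can replace blocking (Rio, 1995). El Machkouri (2011) uses it for kernel density estimators of mixing fields, where the summands are bounded, and controls the first-order, second-order and remainder terms separately. Recent work on varying-coefficient expectiles by Dong et al. (2026) concerns a different estimator and independent data.

Our proof does not approximate the criterion at all. One secant identity, applied to the population equation and then to the sample equation, gives the bias, the rate of convergence and the linear representation. Dependence enters through one covariance bound, which yields both the law of large numbers and the central limit theorem. Apart from textbook facts on convergence in distribution, the only result quoted is Davydov's covariance inequality.

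The ingredients have precedents. The bounds on the secant slopes express the strong convexity and Lipschitz derivative of the loss, used for example by Gu and Zou (2016). Holzmann and Klar (2016) exploit the fact that only observations near the kink contribute to the linearization error. Centering at the root of the population equation goes back at least to Huber (1967). The first of our two telescoping steps is that of Bardet et al. (2008, Lemma 3), and the second is familiar from Rio (1995) and El Machkouri (2011). Together they give an analogue of Newman's (1980) inequality for associated variables. Our contribution is to combine these ideas into a short, complete proof and to supply the hypotheses that the theorem lacks.

Section 2 sets out the model and the secant identity. Section 3 states the results, and Section 4 shows that the conditions listed in XZW do not suffice on their own. The Appendix contains the assumptions and the proofs of the theorems.

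## 2 Model Specification and Estimation

### 2.1 Model Framework and the Local Linear ALS Estimator

Let $\{(Y_t,X_t,U_t)\}$ be strictly stationary, with $X_t\in\mathbb R^p$, $U_t\in\mathbb R$ and $EY_t^2<\infty$. Fix $\theta\in(0,1)$ and put
$$w(x)=2|\theta-I(x\le0)|,\qquad Q(x)=\tfrac12w(x)x^2,\qquad L(x)=Q'(x)=w(x)x .$$
The model states that the conditional $\theta$-expectile of $Y_t$ is $X_t^\top a(U_t)$. Equivalently,
$$E\{L(\varepsilon_t)\mid X_t,U_t\}=0,\qquad \varepsilon_t=Y_t-X_t^\top a(U_t). \tag{2.1}$$

Fix a point $u_0$, a kernel $K$ and a bandwidth $h=h_T$. Write
$$V_t=\frac{U_t-u_0}{h},\quad K_t=K(V_t),\quad Z_t=\begin{pmatrix}X_t\\V_tX_t\end{pmatrix},\quad \beta_0=\begin{pmatrix}a(u_0)\\a'(u_0)\end{pmatrix},\quad H=\operatorname{diag}(I_p,hI_p).$$
The estimator $\widehat\beta=(\widehat a(u_0)^\top,\widehat a'(u_0)^\top)^\top$ minimizes $\sum_{t=1}^TK_tQ(Y_t-Z_t^\top H\beta)$. In terms of $\Delta=H(\beta-\beta_0)$, the residual is
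$$e_t(\Delta)=\varepsilon_t+r_t-Z_t^\top\Delta,\qquad r_t=X_t^\top\{a(U_t)-a(u_0)-a'(u_0)(U_t-u_0)\}.$$

Define the sample and population kernel averages
$$\widehat E_h[g]=\frac1{Th}\sum_{t=1}^TK_tg_t,\qquad E_h[g]=\frac1hE(K_0g_0).$$
Then $\widehat\Delta=H(\widehat\beta-\beta_0)$ solves the first of the equations
$$\widehat E_h[Z\,L(e(\widehat\Delta))]=0,\qquad E_h[Z\,L(e(\bar\Delta))]=0. \tag{2.2}$$
We will center $\widehat\Delta$ at a nonrandom solution $\bar\Delta$ of the second.

### 2.2 A Secant Identity

Let $s(x,y)=\int_0^1w(y+\tau(x-y))\,d\tau$ and $\kappa=2\min(\theta,1-\theta)$. Since $L$ is continuous and has derivative $w$ away from zero,
$$L(x)-L(y)=s(x,y)(x-y),\qquad \kappa\le s(x,y)\le2. \tag{2.3}$$
Since $w$ is constant on each half-line,
$$s(\varepsilon+d,\varepsilon+d')=w(\varepsilon)\quad\text{whenever }|\varepsilon|>\max(|d|,|d'|). \tag{2.4}$$
The bounds in (2.3) hold for all $x$ and $y$. They can therefore be used before the estimator is known to be consistent.

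## 3 Asymptotic Properties

Let $f_U$ be the density of $U$, and put $\mu_j=\int v^jK(v)\,dv$ and $\nu_j=\int v^jK^2(v)\,dv$. Define
$$\Gamma(u)=E\{w(\varepsilon)XX^\top\mid U=u\},\qquad A(u)=E\{L(\varepsilon)^2XX^\top\mid U=u\},$$
$$D=f_U(u_0)\begin{pmatrix}\mu_0&\mu_1\\\mu_1&\mu_2\end{pmatrix}\otimes\Gamma(u_0),\qquad \Sigma=f_U(u_0)\begin{pmatrix}\nu_0&\nu_1\\\nu_1&\nu_2\end{pmatrix}\otimes A(u_0),$$
$$b=\frac1{2(\mu_0\mu_2-\mu_1^2)}\begin{pmatrix}(\mu_2^2-\mu_1\mu_3)\,a''(u_0)\\(\mu_0\mu_3-\mu_1\mu_2)\,a''(u_0)\end{pmatrix}.$$

**Theorem 1** (*Consistency*) Suppose that conditions (A.1)–(A.3), (A.5), (B.1) and (B.2) of the Appendix hold, and that $h\to0$ and $Th\to\infty$. Then
$$H(\widehat\beta-\beta_0)=O_p\{h^2+(Th)^{-1/2}\}.$$

**Corollary 1** *Under these conditions, $\widehat a(u_0)\to a(u_0)$ in probability.*

**Theorem 2** (*Asymptotic Normality*) Under the conditions of Theorem 1,
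$$\sqrt{Th}\,\big[H(\widehat\beta-\beta_0)-h^2b+o(h^2)\big]\xrightarrow{\mathcal L}N(0,D^{-1}\Sigma D^{-1}), \tag{3.1}$$
where the term $o(h^2)$ is nonrandom.

Taking the first $p$ coordinates and using the symmetry of $K$ gives the following.

**Corollary 2** *Under the same conditions,*
$$\sqrt{Th}\Big[\widehat a(u_0)-a(u_0)-\frac{\mu_2h^2}{2\mu_0}a''(u_0)+o(h^2)\Big]\xrightarrow{\mathcal L}N\Big(0,\frac{\nu_0}{\mu_0^2f_U(u_0)}\Gamma(u_0)^{-1}A(u_0)\Gamma(u_0)^{-1}\Big).$$

**Remark 1:** Formula (3.1) is the conclusion of Theorem 2 of XZW. Our $\Gamma$ equals theirs because $E\{w(\varepsilon)\mid X,U\}=2\{\theta(1-F)+(1-\theta)F\}$, where $F=P(\varepsilon\le0\mid X,U)$. We have corrected three misprints. In $A$, the function $Q'$ must be evaluated at the error. The Kronecker factors of $H$ must follow the ordering of $\beta$. The series in (A.3) must be finite.

**Remark 2:** Conditions (B.1) and (B.2) are not listed in XZW. The first ensures that $D^{-1}$ exists and gives meaning to the values at $u_0$ of functions otherwise defined only almost everywhere. The second supplies the moments that go with the exponent $\delta$ in (A.3). Section 4 shows that it cannot simply be deleted, though we do not claim that it is the weakest possible condition.

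Condition (B.2) follows from (A.6) and the usual assumptions for the case $\theta=1/2$ (compare Cai et al., 2000). Suppose that $E|X|^{2\delta}<\infty$, that $U$ has a bounded density given $X$, and that for $U_0,U_l$ near $u_0$ and all $l\ge1$,
$$E(|Y_0|^\delta\mid X_0,U_0)\le C(1+|X_0|^\delta),\qquad E(Y_0^2+Y_l^2\mid X_0,X_l,U_0,U_l)\le C(1+|X_0|^2+|X_l|^2).$$
Integrate out the $Y$'s and then the $U$'s. The two expectations in (B.2) are then at most $Ch\,E(1+|X|^{2\delta})$ and $Ch^2E(1+|X|^4)$.

**Remark 3:** We need neither $Th^2\to\infty$ nor the block-length condition in (A.4). We also do not need $Th^5=O(1)$, because the score is centered exactly at $\bar\Delta$.

## 4 An Example on the Role of the Moment Condition

This section is not used in the proofs of the theorems.

**Proposition 1** *There is a model satisfying $EY^2<\infty$, (A.1)–(A.6) and (B.1), with $h=T^{-1/5}$, in which $\sqrt{Th}\{\widehat a(u_0)-d_T\}$ is not tight for any constants $d_T$.*

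**Proof:** Take $p=1$, $X_t=1$, $\theta=1/2$, $u_0=0$ and $K=\frac12I_{[-1,1]}$. Take four independent i.i.d. sequences: $U_t$ uniform on $[-1,1]$, standard normal $\zeta_t$, fair signs $\sigma_t$, and positive integers $N_t$ with $P(N_t\ge n)=n^{-4}$. Set
$$Y_t=\zeta_t+\sum_{j\le t}\sigma_jN_j^{1.45}I(N_j>t-j).$$
Almost surely the sum has finitely many nonzero terms. We have $a\equiv0$ and $EY_t^2=1+EN_0^{3.9}<\infty$. Conditions (A.1), (A.2), (A.5), (A.6) and (B.1) are immediate.

Deleting the terms with $j\le0$ makes the observations from time $l\ge1$ onward independent of those up to time $0$. The deletion changes them with probability at most $\sum_{k\ge l}P(N_0>k)$, so $\alpha(l)=O(l^{-3})$. Thus (A.3) holds with $\delta=6$ and $c=3/4$, and (A.4) holds with $\ell_T=\lfloor T^{1/3}\rfloor$.

Put $m_j=\widehat E_h[V^j]$, which tends to $\mu_j/2$ in probability. Then $\widehat a(0)=\sum_t\omega_tY_t$, where, uniformly in $t$,
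$$\omega_t=\frac{K_t(m_2-m_1V_t)}{Th(m_0m_2-m_1^2)}=\{1+o_p(1)\}\frac{I(|U_t|\le h)}{Th}.$$
Let $J$ be the first index maximizing $N_j$ over $1\le j\le T/2$, and let $n=\lceil T^{0.248}\rceil$. Then $Tn^{-4}\to\infty$ and $nh\to\infty$. So, with probability tending to one, $N_J\ge n$ and at least $nh/2$ of $U_J,\dots,U_{J+n-1}$ lie in $[-h,h]$. Hence, with probability tending to one, the coefficient of $\sigma_J$ in $\sqrt{Th}\,\widehat a(0)$ is at least
$$\sqrt{Th}\;n^{1.45}\,\frac{nh/2}{2Th}\ge\tfrac14T^{0.0076}\to\infty .$$
Conditionally on all the other variables, $\sigma_J$ is a fair sign. Therefore $\limsup_TP(\sqrt{Th}\,|\widehat a(0)-d_T|\le x)\le1/2$ for every $x$. $\square$

Here $\sqrt{Th}\,h^2=1$, so (3.1) fails even if $o(h^2)$ is read as $o_p(h^2)$.

## Appendix: Assumptions and proofs of technical results

**Assumptions:**

Conditions (A.1)–(A.6) are those of XZW. The theorems do not use (A.4) or (A.6).

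(A.1) The function $a$ has two continuous derivatives near $u_0$.

(A.2) $K$ is bounded, nonnegative, symmetric and compactly supported, and $\mu_0>0$.

(A.3) The strong mixing coefficients of $\{(Y_t,X_t,U_t)\}$ satisfy $\sum_ll^c\alpha(l)^{1-2/\delta}<\infty$ for some $\delta>2$ and $c>1-2/\delta$.

(A.4) $h\to0$ and $Th^2\to\infty$, and some integers $\ell_T\to\infty$ satisfy $\ell_T=o(\sqrt{Th})$ and $\sqrt{T/h}\,\alpha(\ell_T)\to0$.

(A.5) Given $(X,U)$, the variable $Y$ has a density bounded by a constant $M$.

(A.6) Given $(X_0,X_l)$, the pair $(U_0,U_l)$ has a density bounded uniformly in $l\ge1$.

The two additional conditions are as follows.

(B.1) $f_U$, $\Gamma$ and $A$ are continuous at $u_0$, $f_U(u_0)>0$, and $\Gamma(u_0)$ is positive definite.

(B.2) With $G_t=|X_t|^2+|X_t||Y_t|$ and $\chi_t=I(|U_t-u_0|\le h)$, as $h\downarrow0$,
$$E(G_0^\delta\chi_0)=O(h),\qquad \sup_{l\ge1}E(G_0G_l\chi_0\chi_l)=O(h^2).$$

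Throughout, $T$ is large, $C$ denotes constants that do not depend on $T$, and $\rho=1-2/\delta$. For complex variables, $\operatorname{Cov}(W,W')=E(WW')-EW\,EW'$. We use Davydov's inequality (Hall and Heyde, 1980, Corollary A.2): if $W$ depends on the observations up to time $t$ and $W'$ on those from time $t+l$ onward, then
$$|\operatorname{Cov}(W,W')|\le32\,\alpha(l)^\rho\,\|W\|_\delta\|W'\|_\delta .$$
The constant is 8 for real variables, and the complex case follows by taking real and imaginary parts.

Pointwise bounds below are understood on $\{K_t>0\}$, where $V_t$ is bounded. On that set, Taylor's theorem gives, with a uniform $o(1)$,
$$|Z_t|\le C|X_t|,\qquad|\varepsilon_t|\le|Y_t|+C|X_t|,\qquad r_t=h^2X_t^\top\{\tfrac12V_t^2a''(u_0)+o(1)\}. \tag{P.1}$$
Put $R_t=K_tG_t$. For $1\le q\le\delta$ we have $G^q\le1+G^\delta$, and $f_U$ is bounded near $u_0$. So (B.2) gives
$$E_h[G^q]\le C,\qquad ER_0^q\le Ch,\qquad \sup_{l\ge1}E(R_0R_l)\le Ch^2. \tag{P.2}$$
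Finally, condition on $U$ and substitute $U=u_0+hv$. By (B.1) and (P.1),
$$\begin{gathered}E_h[w(\varepsilon)ZZ^\top]\to D,\qquad E_h[K L(\varepsilon)^2ZZ^\top]\to\Sigma,\\ h^{-2}E_h[w(\varepsilon)Zr]\to\tfrac12f_U(u_0)\begin{pmatrix}\mu_2\\\mu_3\end{pmatrix}\otimes\{\Gamma(u_0)a''(u_0)\}=Db.\end{gathered} \tag{P.3}$$
The matrix $D$ is positive definite, since $\mu_0\mu_2>\mu_1^2$.

**Lemma A.1** *Assume the conditions of Theorem 1. Let $g_t$ be a real function of $(Y_t,X_t,U_t)$, the same for all $t$ but possibly depending on $T$, with $|g_t|\le CG_t$.*

*(i) $\widehat E_h[g]-E_h[g]\to0$ in probability.*

*(ii) If $E_h[g]=0$ and $E_h[Kg^2]\to\sigma^2$, then $\sqrt{Th}\,\widehat E_h[g]\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

**Proof of Lemma A.1:** Let $W,W'$ be as in Davydov's inequality, with $|W|\le R_t$ and $|W'|\le R_{t+l}$. Their covariance is bounded both by that inequality and by $E(R_0R_l)+(ER_0)^2$. Hence (P.2) gives
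$$|\operatorname{Cov}(W,W')|\le c_l:=C\min\{h^2,\;h^{1-\rho}\alpha(l)^\rho\}. \tag{P.4}$$
For $\eta>0$, use the first bound when $l\le\eta/h$ and the second otherwise:
$$\frac1h\sum_{l\ge1}c_l\le C\eta+C\eta^{-\rho}\sum_{l>\eta/h}l^\rho\alpha(l)^\rho .$$
The last sum tends to zero by (A.3), and $\eta$ is arbitrary. Thus $\sum_lc_l=o(h)$.

(i) By (P.2) and (P.4), the variance of $\widehat E_h[g]$ is at most $CT(h+\sum_lc_l)/(Th)^2$, which tends to zero.

(ii) Fix $\lambda\in\mathbb R$. Put $\xi_t=\lambda K_tg_t/\sqrt{Th}$, $S_t=\xi_1+\dots+\xi_t$, $S_0=0$ and $\varphi=Ee^{i\xi_1}$. Telescoping twice,
$$\begin{aligned}Ee^{iS_T}-\varphi^T&=\sum_{t=1}^T\varphi^{T-t}\operatorname{Cov}(e^{iS_{t-1}},e^{i\xi_t})\\&=\sum_{1\le j<t\le T}\varphi^{T-t}\operatorname{Cov}(e^{iS_j}-e^{iS_{j-1}},\,e^{i\xi_t}-1).\end{aligned}$$
In the last covariance, the first argument depends on observations up to time $j$ and has modulus at most $|\xi_j|\le CR_j/\sqrt{Th}$. The second depends on observation $t$ and has modulus at most $CR_t/\sqrt{Th}$. So (P.4) applies, and
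$$|Ee^{iS_T}-\varphi^T|\le\frac C{Th}\,T\sum_{l\ge1}c_l\to0 .$$

It remains to find the limit of $\varphi^T$. Let $q=\min(\delta,3)$. Then $|e^{ix}-1-ix+x^2/2|\le|x|^q$, and $E|\xi_1|^q\le Ch(Th)^{-q/2}=o(1/T)$. Since $E\xi_1=0$ and $TE\xi_1^2\to\lambda^2\sigma^2$, we get $\varphi=1-\lambda^2\sigma^2/(2T)+o(1/T)$. Hence $\varphi^T\to e^{-\lambda^2\sigma^2/2}$. $\square$

In the next lemma, $\mathcal E$ stands for either $\widehat E_h$ or $E_h$. For $\widehat E_h$, the weights $s_t$ and the number $\gamma_T$ may depend on the whole sample. For $E_h$, the weight $s_t$ is a function of observation $t$, the number $\gamma_T$ is nonrandom, and the conclusions are deterministic.

**Lemma A.2** *Assume the conditions of Theorem 1, and let $\kappa\le s_t\le2$.*

*(i) $\mathcal E[sZZ^\top]$ is positive definite with probability tending to one, and its inverse is $O_p(1)$.*

*(ii) Suppose also that $s_t=w(\varepsilon_t)$ whenever $K_t>0$ and $|\varepsilon_t|>\gamma_T|X_t|$, where $\gamma_T=o_p(1)$. Then*
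$$\mathcal E\big[|s-w(\varepsilon)|\,|X|^2\big]=o_p(1)\qquad\text{and}\qquad\mathcal E[sZZ^\top]=D+o_p(1).$$

**Proof of Lemma A.2:** By (P.3) and Lemma A.1(i), $\mathcal E[w(\varepsilon)ZZ^\top]=D+o_p(1)$. Part (i) follows because $s_t\ge\frac\kappa2w(\varepsilon_t)$ and $K\ge0$.

For (ii), fix $\eta>0$. On the event $\{\gamma_T\le\eta\}$,
$$\mathcal E\big[|s-w(\varepsilon)|\,|X|^2\big]\le2\,\mathcal E\big[|X|^2I(|\varepsilon|\le\eta|X|)\big].$$
By (A.5), the right side has mean at most $4M\eta E_h[|X|^3]$. This is at most $C\eta$ by (P.2), since $|X|^3\le G^{3/2}$. Markov's inequality gives the first claim on letting $T\to\infty$ and then $\eta\to0$. The second claim follows because $|Z|\le C|X|$. $\square$

**Proofs of Theorem 1 and Theorem 2.**

*The bias.* The function $\Delta\mapsto E_h[Q(e(\Delta))]$ is finite, and it can be differentiated under the expectation because $L$ is Lipschitz. It tends to infinity with $|\Delta|$, because $Q(x)\ge\kappa x^2/2$ and $E_h[ZZ^\top]$ is positive definite by Lemma A.2(i). It therefore has a minimizer $\bar\Delta$, which solves the second equation in (2.2).

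Write $\bar e_t=e_t(\bar\Delta)$ and $\bar s_t=s(\bar e_t,\varepsilon_t)$. By (2.1), $E_h[ZL(\varepsilon)]=0$. Subtract this from $E_h[ZL(\bar e)]=0$ and apply (2.3):
$$E_h[\bar sZZ^\top]\,\bar\Delta=E_h[\bar sZr]. \tag{P.5}$$
The right side is $O(h^2)$ by (P.1) and (P.2), so $\bar\Delta=O(h^2)$ by Lemma A.2(i). Consequently
$$|\bar e_t-\varepsilon_t|\le Ch^2|X_t|. \tag{P.6}$$
By (2.4), Lemma A.2(ii) now applies with $\gamma_T=Ch^2$. Together with (P.3), it turns (P.5) into $\{D+o(1)\}\bar\Delta=h^2\{Db+o(1)\}$. Thus
$$\bar\Delta=h^2b+o(h^2). \tag{P.7}$$

*The random error.* Put $\widehat s_t=s(\bar e_t,e_t(\widehat\Delta))$. The first equation in (2.2) and the identity (2.3) give
$$\widehat E_h[\widehat sZZ^\top]\,(\widehat\Delta-\bar\Delta)=\widehat E_h[ZL(\bar e)]. \tag{P.8}$$
We check the hypotheses of Lemma A.1(ii) for the right side. First, $E_h[ZL(\bar e)]=0$ by the choice of $\bar\Delta$. Next, (P.1) and (P.6) give
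$$|Z_tL(\bar e_t)|\le CG_t,\qquad|Z_tL(\bar e_t)-Z_tL(\varepsilon_t)|\le Ch^2G_t .$$
Hence $E_h[KL(\bar e)^2ZZ^\top]\to\Sigma$ by (P.2) and (P.3). Applying the lemma to each linear combination of coordinates yields
$$\sqrt{Th}\,\widehat E_h[ZL(\bar e)]\xrightarrow{\mathcal L}N(0,\Sigma).$$
By (P.8) and Lemma A.2(i), $\widehat\Delta-\bar\Delta=O_p\{(Th)^{-1/2}\}$. With (P.7), this proves Theorem 1.

Both $\bar e_t$ and $e_t(\widehat\Delta)$ therefore lie within $\gamma_T|X_t|$ of $\varepsilon_t$, where $\gamma_T=C(h^2+|\widehat\Delta|)=o_p(1)$. By (2.4) and Lemma A.2(ii), the matrix in (P.8) tends to $D$ in probability. Slutsky's theorem gives
$$\sqrt{Th}\,(\widehat\Delta-\bar\Delta)\xrightarrow{\mathcal L}N(0,D^{-1}\Sigma D^{-1}).$$
Since $\bar\Delta$ is nonrandom and satisfies (P.7), this proves Theorem 2. $\square$

**Remark 4:** Suppose that (A.6) holds and that $c\ge1$ in (A.3), as is the case under geometric mixing. Then the second half of (B.2) can be omitted, for it was used only to obtain $\sum_lc_l=o(h)$. Hölder's inequality gives instead
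$$E(R_0R_l)\le\|R_0\|_\delta^2\,P(K_0K_l>0)^\rho\le Ch^{1+\rho}.$$
So (P.4) holds with $h^{1+\rho}$ in place of $h^2$. Splitting the sum at $\eta h^{-\rho}$ gives $h^{-1}\sum_lc_l\le C\eta+C\eta^{-1}\sum_{l>\eta h^{-\rho}}l\,\alpha(l)^\rho$, and the same conclusion follows.
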